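# A Tangent-Plane Convergence Proof for Distributed and Parallel Nonconvex ADMM

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang, Yan, Jin, and Li stated a convergence theorem for a distributed alternating direction method of multipliers (ADMM) with nonconvex losses, a nonconvex joint penalty, and essentially cyclic updates. The statement is false as printed. This article corrects it and gives a short proof. The multiplier update is read as a perturbed reflection, so that the descent estimate reduces to evaluating one affine function. For convex penalties, the printed theorem is recovered in full except at one parameter pair, where it fails. For nonconvex penalties, we prove the appropriate stationarity condition and characterize when the constraint residual vanishes. Counterexamples show that none of the corrections can be deleted.**

***Index Terms*—ADMM, distributed optimization, essentially cyclic rule, nonconvex optimization.**

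## I. Introduction and Related Work

The subject of this article is the problem

$$\min_{\{x_i\in\mathbb R^{n_i}\}}\ g(x):=\sum_{i=1}^m f_i(x_i)+h(x_1,\dots,x_m)\tag{1}$$

where each $f_i$ has a Lipschitz gradient and $h$ is Lipschitz continuous. None of these functions needs to be convex.

### A. Motivating Application

In multitask learning, $f_i$ is the loss of task $i$, and $h$ couples the tasks. Typical choices of $h$ are the group lasso, the nuclear norm, and their nonconvex SCAD and MCP variants. Wang, Yan, Jin, and Li [1] solve (1) by an ADMM in which a master node handles $h$, task nodes handle the $f_i$, and only some nodes work in each iteration. Their main result [1, Th. 1] asserts that the constraint residual vanishes and that all limit points are stationary.

### B. Related Work

The proof in [1] follows Hong *et al.* [2], who treat convex $h$. It measures the rise of the augmented Lagrangian in the dual step, bounds this rise by the primal displacement, and offsets it against the primal descent. A separate lemma bounds the Lagrangian from below. Li and Pong [3] and, recently, Mei *et al.* [4] use the same balance for nonconvex penalties with full updates. It requires a strict parameter inequality, which [1] does not assume.

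Themelis and Patrinos [5] obtained the tight parameter range for full updates through the Douglas–Rachford envelope. Latafat *et al.* [6], [7] analyzed block-coordinate proximal gradient methods for problems of the form (1), assuming a convex penalty under general essentially cyclic rules. From [7] we borrow the idea of working with the convex functions $\frac{\beta_i}{2}\|\cdot\|^2-f_i$ and their gradients. Replacing such a function by a tangent plane is the basic step of difference-of-convex programming [8]. The two estimates inside our Lemma 1 are a textbook inequality [9, Th. 2.1.5], which we reprove.

### C. Main Contributions

1) We obtain descent by combining tangent planes with a reflection form of the multiplier update. We have not seen this argument elsewhere. It needs one elementary lemma and no earlier convergence result.
2) We prove a corrected form of [1, Th. 1]. It includes the nonstrict parameter inequalities, apart from one pair, and it covers all the penalties named above under every essentially cyclic rule.
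3) We show by counterexamples that the printed statement cannot be proved without correction.

Section II recalls the algorithm, Section III states the theorem, Section IV gives the counterexamples, and Section V concludes. The complete proof is in Appendix B.

*Notations:* Subscripts index blocks and superscripts index iterations, so that $x^k=(x_1^k,\dots,x_m^k)$. Norms are Euclidean. A function is strongly convex with modulus $\gamma$ if it stays convex after $\frac\gamma2\|\cdot\|^2$ is subtracted.

## II. Algorithm Framework

Give $h$ its own variable $z$, subject to $x=z$. The augmented Lagrangian is

$$\mathcal L(x,z,\lambda)=h(z)+\sum_{i=1}^m\Big[f_i(x_i)-\langle\lambda_i,x_i-z_i\rangle+\frac{\beta_i}{2}\|x_i-z_i\|^2\Big].$$

Algorithm 1 of [1] starts from $x^0=\lambda^0=0$ and any $z^0$. Iteration $k+1$ selects $\mathcal C^{k+1}\subseteq\{0,\dots,m\}$. If $0\in\mathcal C^{k+1}$, the master computes

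$$z^{k+1}\in\arg\min_z\ \mathcal L(x^k,z,\lambda^k).\tag{2a}$$

Each task node $i\in\mathcal C^{k+1}\setminus\{0\}$ then computes

$$x_i^{k+1}=\arg\min_{x_i}\ f_i(x_i)+\frac{\beta_i}{2}\Big\|x_i-z_i^{k+1}-\frac{\lambda_i^k}{\beta_i}\Big\|^2\tag{2b}$$

$$\lambda_i^{k+1}=\lambda_i^k-\beta_i(x_i^{k+1}-z_i^{k+1}).\tag{2c}$$

Unselected variables keep their values. The selection is *essentially cyclic*: any $T$ consecutive sets $\mathcal C^k$ cover $\{0,\dots,m\}$.

### A. Role of the Joint Function

Define

$$H(z):=h(z)+\sum_{i=1}^m\frac{\beta_i}{2}\|z_i\|^2,\qquad s_i^k:=\beta_ix_i^k-\lambda_i^k.$$

Up to a constant, the objective in (2a) is $H(z)-\langle s^k,z\rangle$. It is continuous and coercive, so a minimizer exists. We allow any minimizer to be chosen.

The function $H$ is strongly convex whenever $h$ is convex. The same holds for the SCAD and MCP penalties in the parameter ranges for which [1] gives their proximal formulas (see Appendix A).

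## III. Theoretical Convergence Results

We keep the hypotheses of [1].

*Assumptions:*

1) Each $\nabla f_i$ is Lipschitz with constant $L_i>0$.
2) Subproblem (2b) is strongly convex with modulus $\gamma_i$, where $\beta_i\gamma_i\ge2L_i^2$ and $\beta_i\ge L_i$.
3) $\inf g>-\infty$.

From these alone, [1, Th. 1] claims that $x^k-z^k\to0$ and that every limit point satisfies $\lambda_i^\star=\nabla f_i(x_i^\star)$, $x^\star=z^\star$, and

$$z^\star\in\arg\min_z\ h(z)+\langle\lambda^\star,z\rangle.\tag{3}$$

Both $x^k-z^k\to0$ and (3) can fail. The corrected statement follows.

**Theorem 1:** Let Assumptions 1–3 hold, and suppose that $(\beta_i,\gamma_i)\ne(2L_i,L_i)$ for every $i$.

1) $x^k-z^k\to0$ if and only if $z^{k+1}-z^k\to0$. Both limits hold in each of the following cases.

   a) $H$ is strongly convex.

   b) $\beta_i>L_i$ for all $i$, and every task node uses every master output. That is, $\mathcal C^{k_1},\dots,\mathcal C^{k_2-1}$ cover $\{1,\dots,m\}$ whenever $k_1<k_2$ and $0\in\mathcal C^{k_1}\cap\mathcal C^{k_2}$.

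2) Every limit point $(x^\star,z^\star,\lambda^\star)$ of the iterates satisfies

$$\lambda_i^\star=\nabla f_i(x_i^\star)\ \ \forall i,\qquad z^\star\in\arg\min_z\ \mathcal L(x^\star,z,\lambda^\star).\tag{4}$$

If $x^k-z^k\to0$, then also $x^\star=z^\star$ and

$$h(z)\ge h(z^\star)-\langle\lambda^\star,z-z^\star\rangle-\sum_{i=1}^m\frac{\beta_i}{2}\|z_i-z_i^\star\|^2\quad\forall z.\tag{5}$$

If $h$ is convex, then (3) holds as well.

Inequality (5) says that $-\lambda^\star$ is a proximal subgradient of $h$ at $z^\star$. Hence $x^\star$ is a stationary point of (1) in the proximal, limiting, and Clarke senses. Case b) allows any $h$ and includes full updates and the cyclic order $0,1,\dots,m$.

The proof, given in Appendix B, has two steps.

1) Write $g=H-\sum_i\varphi_i$ with convex $\varphi_i$, and replace each $\varphi_i$ by its tangent plane at $x_i^k$. The resulting model lies above $g$, and no update increases its value at the current $z$. This yields $s^{k+1}-s^k\to0$.
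2) Each task update halves its residual, up to the increments of $s$ and $z$. The master sees only $s$. These two facts give parts 1 and 2, respectively.

### A. Discussions

In [1]–[4], descent is a balance between a primal gain and a dual loss. Here (2b) and (2c) form a single move of a tangent plane, so there is no dual loss to estimate. No lower-bound lemma is needed either, because tangent planes lie below a convex function. The balance in [1] leaves the coefficient $\gamma_i/2-L_i^2/\beta_i$, which vanishes whenever $\beta_i\gamma_i=2L_i^2$. Our coefficient stays positive there, except at the excluded pair.

The descent step uses only $\beta_i\ge L_i$ and a strong convexity modulus above $\beta_i/2$ in (2b). For full updates and $\beta_i>L_i$, this range is due to [5, Th. 4.1]. That proof, which also covers relaxed iterations, uses an envelope, a refined lower bound for smooth weakly convex functions, and a case analysis with an auxiliary Lipschitz constant. For the present algorithm, Lemma 1 replaces all three.

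## IV. Counterexamples and Discussion

Each example satisfies Assumptions 1–3, has a Lipschitz penalty, and starts from $x^0=\lambda^0=0$. In Examples 1–3, every subproblem encountered has a unique solution. The proof of Theorem 1 does not depend on this section.

### A. The Stationarity Condition

*Example 1 (Condition (3) fails for MCP):* Let $m=T=1$, $f(x)=\frac12(x-1)^2$, and $\beta=3$, so that $L=1$ and $\gamma=4$. Let $h(z)=2|z|-z^2/2$ for $|z|\le2$, and $h(z)=2$ otherwise.

Then $H$ is strongly convex with $\partial H(0)=[-2,2]$, so $z^{k+1}=0$ whenever $|s^k|\le2$. By induction, for $k\ge1$,

$$z^k=0,\quad x^k=4^{-k},\quad\lambda^k=4^{-k}-1,\quad s^k=1+2\cdot4^{-k}.$$

The limit is $(0,0,-1)$, and $0$ is the global minimizer of $g$. Yet $h(z)-z$ is unbounded below, so (3) fails. The quadratic term in (5) is lost in [1, eq. (25)], a step that needs convexity of $h$.

### B. The Update Rule

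*Example 2 (An essentially cyclic rule is not enough):* Let $m=2$, $f_i(x_i)=x_i^2/2$ on $\mathbb R$, and $\beta_1=\beta_2=\beta$ for any $\beta>1$. Thus $L_i=1$ and $\gamma_i=\beta+1$. With $c=(2,1)$ and the unit vectors $e_1,e_2$, put

$$S=\{c+e_1,\ c+e_2\},\qquad h(z)=4\beta\operatorname{dist}(z,S)-\langle c,z\rangle.$$

Up to a constant, $g(z)=\frac12\|z-c\|^2+4\beta\operatorname{dist}(z,S)$, which is bounded below. Take $\mathcal C^k=\{0,1\}$ for odd $k$ and $\mathcal C^k=\{0,2\}$ for even $k$.

Here $\lambda^k=x^k$. Writing $p^k=c-x^k$, the master minimizes

$$4\beta\operatorname{dist}(z,S)+\frac\beta2\|z-v\|^2,\qquad v=c-(1-1/\beta)p^k.$$

As long as $\|p^k\|\le\sqrt5$, we have $R:=\operatorname{dist}(v,S)<4$. Since $\|z-v\|\ge|R-\operatorname{dist}(z,S)|$, the objective is at least $\beta R^2/2+\beta(4-R)\operatorname{dist}(z,S)$. Its minimizers are therefore the points of $S$ nearest to $v$. So $z^{k+1}=c+e_j$, where $p_j^k$ is the smaller coordinate of $p^k$.

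A task update multiplies $x_i-z_i^{k+1}$ by $\theta=1/(1+\beta)<1/2$. Hence

$$p^0=(2,1),\quad z^1=c+e_2,\quad p^1=(2\theta,1),\quad z^2=c+e_1,\quad p^2=\theta p^0$$

and the pattern repeats. Thus $x^k\to c$, while $\|x^k-z^k\|\to1$.

The point $c$ is not even Clarke stationary: near $c$, the function $g$ is the minimum of two smooth functions whose gradients at $c$ are $-4\beta e_1$ and $-4\beta e_2$. The argument after [1, eq. (24)] controls $x_i^k-z_i^k$ only at iterations that update node $i$.

### C. The Boundary Parameters

*Example 3 (The excluded pair):* Let $m=T=1$, $\beta=2$, and $h(z)=5|z|$. Define $f$ by $f(0)=0$ and

$$f'(x)=-1-\max\{-1,\min\{x,1\}\}.$$

Then $L=\gamma=1$ and $g\ge0$. The master returns $0$ whenever $|s^k|\le5$, and (2b) then reads $f'(x^{k+1})+2x^{k+1}=\lambda^k$. For $k\ge1$, the triple $(x^k,\lambda^k,s^k)$ alternates between $(1,-2,4)$ and $(-1,0,-2)$. Hence $|x^k-z^k|=1$, although $h$ is convex.

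*Example 4 (Strictness in case b):* Let $m=T=1$, $f(x)=x^2/2$, $\beta=L=1$, $\gamma=2$, and $h(z)=2\big||z|-1\big|$. Then $s^k=0$, and both $1$ and $-1$ solve every master problem. With the choice $z^k=(-1)^k$, part 1 of Theorem 1 shows that $x^k-z^k\not\to0$.

## V. Conclusion

The ADMM of [1] is a descent method on a tangent-plane model of the objective, and its descent estimate follows from evaluating one affine function. For convex penalties, this proves the published theorem apart from one parameter pair, at which it is false. For nonconvex penalties, stationarity takes the form (5), and the residual vanishes exactly when the master increments do. That condition is automatic for SCAD and MCP in the parameter ranges of [1].

## Appendix A: SCAD-Type and MCP-Type Penalties

The scalar SCAD and MCP penalties $q$ of [1, App. A], with shape parameter $a$, are nondecreasing on $[0,\infty)$. Their derivatives there are Lipschitz with constants $\rho=1/(a-1)$ and $\rho=1/a$, respectively. Thus $\psi(t)=q(t)+\rho t^2/2$ is convex and nondecreasing on $[0,\infty)$.

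For the group penalties, $h(X)+\frac\rho2\|X\|_F^2=\sum_j\psi(\|X[:,j]\|)$, which is convex. For the matrix penalties, the same expression equals $\sum_j\psi(\sigma_j(X))$. This is convex too: a convex function that is invariant under permutations and sign changes gives a convex function of $X$ when applied to the singular values [10].

So $H$ is strongly convex if $\min_i\beta_i>\rho$. For the proximal parameter $\tau=1/\beta_i$, these are the conditions $\tau<a-1$ and $\tau<a$ of [1].

## Appendix B: Proof of Theorem 1

**Lemma 1:** Let $\varphi$ be differentiable, with tangent planes $\ell_x(w)=\varphi(x)+\langle\nabla\varphi(x),w-x\rangle$. Let $M,\beta>0$, and suppose that

$$0\le\varphi(w)-\ell_x(w)\le\frac M2\|w-x\|^2\quad\forall w,x.\tag{6}$$

If $u=\nabla\varphi(y)-\nabla\varphi(x)$ and $z=2y-x-u/\beta$, then

$$\ell_y(z)-\ell_x(z)\ge\Big(\frac{3}{2M}-\frac1\beta\Big)\|u\|^2.$$

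*Proof:* The function $A=\ell_y-\ell_x$ is affine with gradient $u$, so

$$A(z)=2A(y)-A(x)-\|u\|^2/\beta.$$

By (6), $-\frac M2\|w-y\|^2\le A(w)\le\frac M2\|w-x\|^2$. Taking $w=y-u/M$ on the left and $w=x+u/M$ on the right shows that $A(y)$ and $-A(x)$ are both at least $\|u\|^2/(2M)$. ∎

*Proof of Theorem 1:* Put

$$\varphi_i=\frac{\beta_i}{2}\|\cdot\|^2-f_i=\beta_i\|\cdot\|^2-\Big(f_i+\frac{\beta_i}{2}\|\cdot\|^2\Big).$$

This function is convex because $\beta_i\ge L_i$. The bracket is strongly convex with a modulus above $\beta_i/2$. Indeed, for $\beta_i>2L_i$ the modulus $\beta_i-L_i$ suffices. Otherwise $\gamma_i\ge2L_i^2/\beta_i\ge\beta_i/2$, with equality throughout only at the excluded pair. Hence $\varphi_i$ satisfies (6) with some $M_i\in(0,3\beta_i/2)$, and $\eta_i:=\frac{3}{2M_i}-\frac1{\beta_i}>0$.

Write $u^k=s^{k+1}-s^k$, $d^k=z^{k+1}-z^k$, and $r^k=x^k-z^k$. For a task node $i\in\mathcal C^{k+1}$, the update (2c) is the reflection identity

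$$z_i^{k+1}=2x_i^{k+1}-x_i^k-u_i^k/\beta_i\tag{7}$$

and optimality in (2b) gives $\lambda_i^{k+1}=\nabla f_i(x_i^{k+1})$. From now on let $k\ge T$. Every node has then been updated, so $\lambda_i^k=\nabla f_i(x_i^k)$ and $s_i^k=\nabla\varphi_i(x_i^k)$ for all $i$.

*Descent.* Let $\ell_i^k$ be the tangent plane of $\varphi_i$ at $x_i^k$, and set

$$G_k(z):=H(z)-\sum_i\ell_i^k(z_i)\ \ge\ H(z)-\sum_i\varphi_i(z_i)=g(z).$$

The master either minimizes $G_k$ or leaves $z$ unchanged. Thus $G_k(z^k)-G_k(z^{k+1})\ge\frac\mu2\|d^k\|^2$, where $\mu>0$ is the modulus of $H$ in case a), and $\mu=0$ otherwise. By (7), Lemma 1 applies to each updated task node. The other nodes keep their planes and have $u_i^k=0$. Therefore

$$G_k(z^k)-G_{k+1}(z^{k+1})\ge\frac\mu2\|d^k\|^2+\sum_i\eta_i\|u_i^k\|^2.$$

Since $G_k\ge\inf g$, summing over $k$ gives $u^k\to0$. In case a), it also gives $d^k\to0$.

*Part 1.* By (7),

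$$r_i^{k+1}=\begin{cases}\frac12\big(r_i^k-d_i^k+u_i^k/\beta_i\big),&i\in\mathcal C^{k+1}\\[2pt] r_i^k-d_i^k,&i\notin\mathcal C^{k+1}.\end{cases}$$

So $r^k\to0$ forces $d^k\to0$. Conversely, if $d^k\to0$, the essentially cyclic rule gives $\|r_i^{k+T}\|\le\frac12\|r_i^k\|+o(1)$, and hence $r^k\to0$. This proves the equivalence and case a).

In case b), the bound $\|u_i^k\|\ge(\beta_i-L_i)\|x_i^{k+1}-x_i^k\|$ shows that $x^{k+1}-x^k\to0$. By (7), $r_i^j\to0$ along the iterations $j$ that update node $i$. For each $k$, the hypothesis provides such a $j$ with $z^j=z^k$ and $|j-k|<T$. Hence $r_i^k=r_i^j+(x_i^k-x_i^j)\to0$.

*Part 2.* The identity $\lambda_i^k=\nabla f_i(x_i^k)$ passes to any limit point. By the most recent master update, there is $j\in[k-T,k-1]$ with

$$H(z^k)-\langle s^j,z^k\rangle\le H(z)-\langle s^j,z\rangle\quad\forall z.$$

Since $u^k\to0$, we have $s^j-s^k\to0$. Passing to the limit along the convergent subsequence gives (4).

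If $r^k\to0$, then $x^\star=z^\star$, and the minimality in (4) rearranges to (5). If $h$ is convex, case a) applies, so (5) holds. Apply it at $z^\star+t(z-z^\star)$, use convexity of $h$, divide by $t$, and let $t\downarrow0$. This gives (3). ∎
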